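# Knowledge, belief, and iterated speculation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent knows a formula speculatively if it holds however she fills in what she is unaware of. Without fixpoints, this modality is known to be as expressive as explicit knowledge. We determine what happens when fixpoint recursion passes through it. Atoms and agents are finite in number, and models have fewer than $\kappa$ states, for an arbitrary infinite regular cardinal $\kappa$.

On arbitrary models, and on KD45 models with introspective awareness, speculation can be eliminated from every fixpoint formula. The logic is decidable, and it is exactly the fragment of the $\mu$-calculus that is invariant under awareness bisimulation. On S5 models with introspective awareness and at least two agents, elimination fails as badly as it can. Given finitely many extra atoms of which an agent is unaware, a property of her knowledge is expressible if and only if it is definable in least fixpoint logic over the sets of hereditary size less than $\kappa$. This logic is not recursively axiomatizable, and for $\kappa\geq\aleph_2$ one of its formulas is valid exactly if the continuum hypothesis holds.

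## 1. INTRODUCTION

*Motivating example.* To evaluate speculative knowledge $K_i^S\varphi$, we move to a state that agent $i$ considers possible. We then replace the model by any other that agrees with it on what $i$ is aware of. Common knowledge, and reasoning in games of unbounded length, require this step to be repeated without bound.

Suppose that agent $a$ is aware of $p$ and $q$, and cannot tell the states $t_0$ and $t_1$ apart. Agent $b$ is aware only of $p$ at $t_0$, and only of $q$ at $t_1$. When $b$ speculates at $t_0$, he may rewrite $q$ throughout the model, but he must respect what he can see of $p$. If accessibility is reflexive, he can do so while staying at $t_0$. Agent $a$ can then lead us to $t_1$, where $b$ rewrites $p$, and then back to $t_0$. The two atoms begin to resemble the tapes of a machine.

For belief there is no guaranteed way back, because $t_0$ need not be among the states that $b$ considers possible there. We show that this difference separates a decidable logic from one that interprets set theory.

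*Our results.* Van Ditmarsch, French, Velázquez-Quesada and Wáng [5] ask which notion of knowledge is appropriate for agents with limited awareness. They find that speculative and explicit knowledge have the same bisimulation and the same expressivity. They also observe that restricting speculation to S5 models changes its meaning. We add least and greatest fixpoints to their language and determine its expressivity on three model classes. In each case speculation ranges over the models in the class with fewer than $\kappa$ states.

- On arbitrary models, and on KD45 models with introspective awareness, every formula is effectively equivalent to an automaton that uses only explicit knowledge. The definable properties are exactly the $\mu$-calculus properties that are invariant under awareness bisimulation (Theorem 11). Validity is decidable and does not depend on $\kappa$.
- On S5 models with introspective awareness and at least two agents, consider any property of what one agent knows. It is expressible, using extra atoms of which she is unaware, if and only if it is definable in least fixpoint logic over $(H(\kappa),\in)$ (Theorem 18). On finite models this includes every decidable such property. With a fixed finite set of atoms, the first-order theory of $H(\kappa)$ reduces to validity (Corollary 19).

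The two classes KD45 and S5 differ only in reflexivity.

*Overview of the literature.* The models are the propositional awareness structures of Fagin and Halpern [8]. Awareness bisimulation and speculative knowledge are due to van Ditmarsch and French; see [4]. The journal version [6] of [5] also treats S5 with introspective awareness. Speculation is a form of bisimulation quantification [17, 3, 9]. Section 6 compares our results and methods with earlier ones.

## 2. LOGICS WITH FIXPOINTS

Fix finite sets $P$ of atoms and $N$ of agents, and an infinite regular cardinal $\kappa$. The set $H(\kappa)$ consists of the sets whose transitive closure has fewer than $\kappa$ elements. Models are taken from $H(\kappa)$, as are the view graphs, structures and boards defined later. Thus $\kappa=\omega$ gives the finite models and $\kappa=\aleph_1$ the countable ones. The bound ensures that fixpoints are computed in a set.

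**Definition 1 (Models)** A *model* $M=(D,R,\mathcal A,V)$ has a non-empty set $D$ of states, relations $R_i\subseteq D\times D$ and awareness sets $\mathcal A_i(s)\subseteq P$ for $i\in N$, and a valuation $V:P\to\mathcal P(D)$. The class of all models is $\mathsf K$. A model is in $\mathsf{KD45}$ if each $R_i$ is serial, transitive and Euclidean, and awareness is *introspective*: $t\in R_i(s)$ implies $\mathcal A_i(t)=\mathcal A_i(s)$. It is in $\mathsf{S5}$ if, in addition, each $R_i$ is reflexive.

**Definition 2 (Awareness bisimilarity [4, 5])** The relations $\approx_S$, for $S\subseteq P$, form the largest family of relations on pointed models such that $(M,s)\approx_S(M',s')$ implies, for every agent $i$:

- $s$ and $s'$ agree on the atoms in $S$, and $S\cap\mathcal A_i(s)=S\cap\mathcal A'_i(s')$;
- every $i$-successor of either state is $\approx_{S\cap\mathcal A_i(s)}$-related to an $i$-successor of the other.

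Agent $i$ has the *same knowledge* in $(M,s)$ and $(M',s')$, written $(M,s)\approx^i(M',s')$, if $\mathcal A_i(s)=\mathcal A_i'(s')$ and every $i$-successor of either state is $\approx_{\mathcal A_i(s)}$-related to an $i$-successor of the other.

Each $\approx_S$ is an equivalence relation, and it becomes coarser as $S$ shrinks. The unqualified word "bisimilar" has its standard meaning. A *bounded morphism* is a map $f$ between frames with $f[R_i(s)]=R'_i(f(s))$ for all $i,s$. If it preserves the truth and awareness of the atoms in $S$, then $(M,s)\approx_S(M',f(s))$.

**Definition 3 (Language and semantics)** Let $\mathcal C$ be one of the three classes. A pointed $\mathcal C$-model is a *speculative $i$-successor* of $(M,s)$ if it is $\approx_{\mathcal A_i(s)}$-related to $(M,t)$ for some $t\in R_i(s)$. These relations turn the set of all pointed $\mathcal C$-models into a Kripke structure $\mathbb U_{\mathcal C}$. The *speculative $\mu$-calculus* has the formulas

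$$\varphi::=\top\mid p\mid A_ip\mid X\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i^S\varphi\mid\mu X.\varphi,$$

with $X$ positive in the body of $\mu X.\varphi$. They are evaluated in $\mathbb U_{\mathcal C}$ as ordinary $\mu$-calculus formulas. Here $K_i^S$ is the box for speculative $i$-successors, and $A_ip$ holds at $(M,s)$ iff $p\in\mathcal A_i(s)$.

The *implicit $\mu$-calculus* has the box $\Box_i$ of $R_i$ in place of $K_i^S$, and is evaluated inside a single model.

**Example 1** The formula $\nu X.\bigwedge_iK_i^S(\psi\to\varphi\wedge X)$ is the speculative version of common knowledge of $\varphi$ relative to $\psi$ [2]. Write $L_i^S$ for the dual of $K_i^S$. Then $\mu X.(\varphi\vee L_a^SK_b^SX)$ says that suitable speculations by $a$ lead to $\varphi$, however $b$ speculates in between.

We mostly work with automata. An *automaton* for Kripke structures with finitely many labels has finitely many states, one of them initial. Each state has a priority and an owner, Eve or Adam. For each state and label it offers a finite set of moves, of the forms $\mathrm{stay}(q')$ and $\mathrm{step}(i,q')$. At a position $(q,s)$ the owner of $q$ picks a move. Play continues at $(q',s)$, or at $(q',t)$ for an $i$-successor $t$ of the owner's choice, respectively. A player who is stuck loses. Eve wins an infinite play iff the largest priority seen infinitely often is even. The automaton accepts if Eve has a winning strategy.

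We use three known facts.

1. Parity games are positionally determined [10].
2. Automata and $\mu$-calculus formulas are effectively intertranslatable over all Kripke structures. Their satisfiability problem is decidable, and they have the finite model property [10].
3. Every automaton is effectively equivalent to a *disjunctive* one [12]. This has a finite set $Z$ of states with priorities and, for each $z\in Z$ and label $\lambda$, a set $\delta(z,\lambda)$ of tuples $(Y_i)_{i\in N}$ of subsets of $Z$. At $(z,s)$ Eve picks a tuple for the label of $s$, and Adam picks $i$. A *cover round* follows. Either Adam picks $z'\in Y_i$ and Eve an $i$-successor $t$, or Adam picks $t$ and Eve picks $z'\in Y_i$. Play continues at $(z',t)$.

An automaton whose labels record the literals $p$ and $A_ip$ has an *actual* reading, on a single model, and a *speculative* reading, on $\mathbb U_{\mathcal C}$. By Fact 2, these correspond to the implicit and the speculative $\mu$-calculus.

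Explicit knowledge applies $\Box_i$ only to statements that $i$ is aware of. Its fixpoint version is the following.

**Definition 4 (Explicit automaton)** An automaton is *explicit* if its states carry *signatures* $\sigma(q)\subseteq P$ such that:

- the moves offered at $q$ depend only on the literals over $\sigma(q)$;
- every move from $q$ to $q'$ has $\sigma(q')\subseteq\sigma(q)$;
- $\mathrm{step}(i,q')$ is offered only where $i$ is aware of all of $\sigma(q')$.

A property is *explicit* if such an automaton recognizes it.

**Lemma 5** *If $S\subseteq\mathcal A_i(s)$, then the actual and the speculative $i$-successors of $(M,s)$ represent the same $\approx_S$-classes. The two readings of an explicit automaton agree, and acceptance from a state $q$ is invariant under $\approx_{\sigma(q)}$.*

PROOF. The first claim is immediate from Definition 3. For the others, pair positions $(q,x)$ and $(q,x')$, in either reading, whenever $x\approx_{\sigma(q)}x'$. They offer the same moves. By the first claim and Definition 2, every step from one can be matched from the other so that the results are again paired. Strategies can therefore be copied. ∎

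We also need to exchange parts of a game. A *local game* is a part of a parity game that starts at a given position and stops at designated *exits*. A play that stops at the exit $e$, with largest priority $j$ before $e$, has *outcome* $(j,e)$. A player *forces* a set $W$ of outcomes if she can ensure that the play either has its outcome in $W$ or is won by her without reaching an exit.

**Lemma 6 (Replacement)** *Suppose that the local games starting at certain positions are replaced by others, in which the same sets of outcomes can be forced. Then the winners of the retained positions do not change. For each local game it suffices to compare the sets forced by one player.*

PROOF. By determinacy, Eve forces $W$ iff Adam does not force its complement. This gives the last claim.

Let a player have a winning strategy in one of the two games. Whenever a local game starts, her strategy forces the set of outcomes it permits. In the other game she forces that same set, and then resumes her strategy after a play with the outcome obtained. A play that ends or remains inside a local game is won by her. Any other play has the same outcomes, and the same positions between local games, as a play of the winning strategy. These determine the winner. ∎

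## 3. VIEWS AND THEIR EXPANSIONS

We split speculation into two operations. Moving through a model discards atoms, and expanding restores them. The argument rests on the fact that the model, and not the formula, dictates where atoms are discarded.

**Definition 7 (View)** A *view graph* has two sorts of nodes, *points* and *cells*. Every node $u$ has a signature $\sigma(u)\subseteq P$.

- A point $w$ has a set of true atoms contained in $\sigma(w)$ and a set of agents $N(w)\subseteq N$. For each $i\in N(w)$ it has one cell $w\cdot i$, with $\sigma(w\cdot i)\subseteq\sigma(w)$.
- A cell $c$ has a set of points as its *members*, all with signature $\sigma(c)$.

The *label* of a cell is its signature. The label of a point consists of its signature, its true atoms, its agents and the signatures of its cells.

A *view* is a node of a view graph, up to bisimilarity. The restriction $u|T$ is obtained by intersecting all signatures and all sets of true atoms with $T$. For $S\supseteq\sigma(u)$, an *$S$-expansion* of $u$ is a view $u'$ with $\sigma(u')=S$ and $u'|\sigma(u)=u$.

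**Definition 8 (View automaton)** A *view automaton* is defined like an automaton, except for its positions and moves. Each state has a sort and a signature. A position is a pair $(q,u)$, where the view $u$ has the sort and signature of $q$. The possible moves are:

- $\mathrm{stay}(q')$, to $(q',u)$;
- $\mathrm{cell}(i,q')$, from a point $u$ to $(q',u\cdot i)$;
- $\mathrm{member}(q')$, from a cell $u$ to $(q',u')$, for a member $u'$ chosen by the owner;
- $\mathrm{expand}(q')$, where $\sigma(q')\supsetneq\sigma(q)$, to $(q',u')$, for a $\sigma(q')$-expansion $u'$ of $u$ chosen by the owner.

A move is offered only for labels at which it leads to a position.

A play may contain infinitely many expansions by both players, and each of them relabels a whole view. Nevertheless they can all be removed.

**Theorem 9 (Elimination)** *From a view automaton one can compute, independently of $\kappa$, a view automaton without expand moves that accepts the same views.*

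PROOF. Let $k$ be the largest size of a signature $\sigma(q')$ for which $\mathrm{expand}(q')$ occurs. We remove one such move, at the cost of finitely many expand moves to signatures of size less than $k$. Repeating this removes all expand moves of size $k$, then those of size $k-1$, and so on.

After adding a state, we may assume that the move is the only move of a state $q$ of least priority. Put $T=\sigma(q)$ and $S=\sigma(q')$. We assume that Eve owns $q$. The other case follows by exchanging players and parities.

**The old local game.** From $(q,u)$, Eve picks an $S$-expansion $u'$, and play continues from $(q',u')$ until the signature changes. As $k$ is maximal, states of signature $S$ have no expand moves. Hence every exit has the form $(r,c)$, where $c$ is a cell whose signature is a proper subset of $S$. Call such cells *small*, and cells of signature $S$ *full*.

Given $u'$ and a set $W$ of outcomes, define a Kripke structure, the *trunk*. Its states are the points of signature $S$ in a graph for $u'$. The $i$-successors of $w$ are the members of $w\cdot i$ if that cell exists and is full. Otherwise there are none. The label of $w$ is extended, for each small cell $w\cdot i$, by the *colour*

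$$\Gamma_i=\{(j,r)\mid (j,(r,w\cdot i))\in W\}.$$

Here $j$ ranges over the priorities and $r$ over the cell states of signature $\sigma(w\cdot i)$. If $u'$ is itself a cell, we add a root point with a fixed label whose only cell is $u'$.

An ordinary automaton on trunks, independent of $u'$ and $W$, accepts iff Eve forces $W$ after choosing $u'$. It imitates the local game, handles each full cell at the point above it, and remembers the largest priority so far. At an exit it consults the colour. Enlarging colours preserves its acceptance. By Fact 3 it is equivalent to a disjunctive automaton $\mathbb D$, with initial state $z_0$ and transition function $\delta$.

**The new local game.** The states of $\mathbb D$ become point states of signature $T$. At $(z,v)$, Eve picks an extended label $\lambda$ of signature $S$ whose restriction to $T$, without colours, is the label of $v$. She also picks $(Y_i)_i\in\delta(z,\lambda)$, with $Y_i=\emptyset$ unless $\lambda$ gives $i$ a full cell. Adam picks $i\in N(v)$, and play moves to $v\cdot i$.

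- If $\lambda$ gives $i$ a full cell, a cover round is played with $Y_i$ and the members of $v\cdot i$.
- If $\lambda$ gives $i$ a small cell, with signature $U$ and colour $\Gamma_i$, then $v\cdot i$ has signature $U\cap T$. Eve picks a $U$-expansion $c$ of it. Adam picks $(j,r)\in\Gamma_i$. Play passes through a state of priority $j$ to the exit $(r,c)$.

From $(q,u)$ the game starts at $(z_0,u)$ if $u$ is a point. If $u$ is a cell, Eve picks a tuple for $z_0$ and the added root, and the game starts with the cover round on $u$.

Finitely many states implement these rules. The only new expand moves go to signatures $U\subsetneq S$; when $U\subseteq T$, a stay move is used instead. The states of $\mathbb D$ keep their priorities, and the remaining auxiliary states get priority $0$. We raise all old priorities, including the values $j$, by an even constant so that they exceed those of $\mathbb D$. The exit above then has outcome $(j,(r,c))$.

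By Lemma 6, it remains to show that Eve forces the same sets in the two local games.

**From old to new.** Suppose that Eve forces $W$ by choosing $u'$. Then $\mathbb D$ accepts the trunk. In the new game she keeps the position in the form $(z,w|T)$, where $(z,w)$ arises from a winning strategy for $\mathbb D$. She announces the extended label of $w$ and the tuple given by that strategy. She can copy its cover rounds, because the members of $(w\cdot i)|T$ are the restrictions of the members of $w\cdot i$. For a small cell she picks $c=w\cdot i$. Every outcome is in $W$, by the definition of the colours, and she wins every other play.

**From new to old.** Suppose that Eve forces $W$ in the new game. The last position before an exit determines the outcome, so by Fact 1 she can do so positionally.

Build a view graph as follows. Take as points the positions $(z,v)$ reachable under her strategy, with the labels she announces there. A full cell of $(z,v)$ has as members the positions that can result from the corresponding cover round under her strategy. For a small cell, attach a graph for the expansion $c$ that she picks. The root is $(z_0,u)$, or, if $u$ is a cell, the full cell given by the initial cover round. We have used fewer than $\kappa$ pieces, each of size less than $\kappa$. By regularity the root is a view $u'$.

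We claim that $u'|T=u$. The label of $(z,v)$ restricts to that of $v$, and a small $i$-cell of $(z,v)$ restricts to $v\cdot i$. The members $(z',v')$ of a full $i$-cell project into the members of $v\cdot i$. They project onto them, since Adam may pick any member in the cover round. So the projection is a bisimulation after restriction to $T$.

Label the trunk of $u'$ with the colours that Eve announced. Then her strategy is a winning strategy for $\mathbb D$ on it. Each announced colour is contained in the true colour, since Adam may pick any of its elements and the outcome must be in $W$. Hence the trunk with its true colours is accepted too, and Eve forces $W$ in the old game by choosing $u'$. ∎

## 4. ARBITRARY MODELS AND BELIEF

**Proposition 10** *On $\mathsf K$ and on $\mathsf{KD45}$, every closed speculative formula is equivalent to an explicit automaton. The automaton can be computed from the formula, independently of $\kappa$.*

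PROOF. Turn the formula into an automaton $\mathbb A$, read speculatively.

A model $M$ gives a view graph with points $(t,T)$, for $t\in D$ and $T\subseteq P$. Such a point has signature $T$, the atoms of $T$ that are true at $t$, and all agents. Its $i$-cell has signature $U=T\cap\mathcal A_i(t)$ and members $(t',U)$ for $t'\in R_i(t)$. Write $v_T(M,t)$ for the view of $(t,T)$. By construction, $v_P(M,t)|T=v_T(M,t)$, and two pointed models are $\approx_T$-related iff they have the same $v_T$.

**Case $\mathsf K$.** Every point view of signature $P$ in which all points have all agents is $v_P$ of a pointed model. To see this, take the points as states, the members of $w\cdot i$ as $R_i(w)$, and $\sigma(w\cdot i)$ as $\mathcal A_i(w)$. So the views of the speculative $i$-successors of $(M,s)$ are exactly the $P$-expansions of the members of $v_P(M,s)\cdot i$. Replace each step of $\mathbb A$ by a cell move, a member move and, if the signature has shrunk, an expand move to $P$. This gives an equivalent view automaton.

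**Case $\mathsf{KD45}$.** Here the $i$-cell of a member of an $i$-cell is that same cell. Tag each member with the agent of the cell containing it, and delete this redundant cell. The result is a *trimmed* view: its root has all agents, all its cells are non-empty, and the members of $i$-cells have the agents $N\setminus\{i\}$.

Conversely, restore the deleted cells in any trimmed view, after giving each cell its own copies of its members. The construction of the previous case then yields a $\mathsf{KD45}$ model. Trimming and restoring are mutually inverse on views and commute with restriction. Also, expansions of trimmed views are trimmed.

Let $c$ be the $i$-cell of the trimmed view of $(M,s)$. It follows that the speculative $i$-successors of $(M,s)$ are described by the pairs $(w',c')$ in which $w'$ is a $P$-expansion of a member of $c$, and $c'$ is an expansion of $c$ to any signature $U\supseteq\sigma(c)$. The cell $c'$ serves as the $i$-cell of $w'$. The two components can be chosen independently.

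Let $m$ record a selected $i$-step of $\mathbb A$ and its owner, say Eve. Consider the local game from $(m,c)$. Eve picks $(w',c')$, and stay moves follow until another step $m'$ is selected. The exit is $(m',c')$ if $m'$ is an $i$-step, and $(m',w'\cdot l)$ if it is an $l$-step with $l\ne i$.

We replace this game as follows. Eve announces $U$ and a set $\Gamma$ of pairs $(j,m')$, with $j$ a priority and $m'$ an $i$-step. Adam chooses one of two continuations.

1. Eve picks a $U$-expansion $c'$ of $c$, and Adam picks $(j,m')\in\Gamma$. Play passes through a state of priority $j$ to the exit $(m',c')$.
2. Eve picks a member of $c$ and a $P$-expansion $w'$ of it. The stay moves are played with $U$ as the awareness set of $i$. If an $i$-step $m'$ is selected, with $j$ the largest priority so far, play ends and Eve wins iff $(j,m')\in\Gamma$. Steps of other agents exit as before.

Other auxiliary states have priority $0$. If Eve forces $W$ with $(w',c')$, she forces it in the new game by announcing $\sigma(c')$ and $\Gamma=\{(j,m')\mid(j,(m',c'))\in W\}$. Conversely, her choices in the two continuations combine into a pair that forces $W$. Adam's steps are treated dually. By Lemma 6 we have a view automaton on trimmed views that is equivalent to $\mathbb A$.

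In both cases, apply Theorem 9. A view automaton without expand moves can be run on the model itself. It handles a cell at the state above it, and remembers the agent of the most recent cell. This automaton is explicit. ∎

**Theorem 11 (Expressivity on $\mathsf K$ and $\mathsf{KD45}$)** *Let $\mathcal C$ be $\mathsf K$ or $\mathsf{KD45}$. For a set of pointed $\mathcal C$-models, the following are equivalent.*

1. *It is definable in the speculative $\mu$-calculus.*
2. *It is explicit.*
3. *It is definable in the implicit $\mu$-calculus and closed under $\approx_P$.*

PROOF. Proposition 10 gives (1)⇒(2), and Lemma 5 gives (2)⇒(1) and (2)⇒(3).

For (3)⇒(2), let $M^\flat$ be the model with states $(t,T)$, where truth and awareness are those of $t$ restricted to $T$. The $i$-successors of $(t,T)$ are the pairs $(t',T\cap\mathcal A_i(t))$ with $t'\in R_i(t)$. Then $M^\flat\in\mathcal C$, and $(M,s)\approx_P(M^\flat,(s,P))$. So we may run an automaton for the given set on $M^\flat$ instead of $M$. Keeping $T$ in the automaton state, as its signature, turns this into an explicit automaton on $M$. ∎

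**Corollary 12** *On $\mathsf K$ and $\mathsf{KD45}$, validity and model checking on finite models are decidable for the speculative $\mu$-calculus. The logic has the finite model property, and neither truth nor validity depends on $\kappa$.*

PROOF. Proposition 10 gives the claims about model checking and truth. A formula is satisfiable iff the view automaton without expand moves from that proof accepts a view of the appropriate shape. Regard view graphs as Kripke structures on their points. The shape conditions concern only the labels of a point and its successors, so a greatest fixpoint expresses that they hold everywhere. Now apply Fact 2. ∎

## 5. KNOWLEDGE

In this section all models are in $\mathsf{S5}$, and $a,b$ are distinct agents. Let $Q$ be a finite set of atoms. A *$Q$-model* is a model over these atoms. We code atoms and agents by numbers, and use *LFP-definable* for definability without parameters in $(H(\kappa),\in)$ in first-order logic with least fixpoints.

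We translate such definitions in three stages: into games on registers, then into games on boards, and finally into speculation.

### 5.1 Registers

Let $\Lambda_Q$ consist of labels $\ell_q$ and $\ell_{i,q}$, for $q\in Q$ and $i\in N$, and let $\Lambda=\Lambda_Q\cup\{e\}$. A *structure* is a pointed Kripke model with equivalence relations and a valuation on $\Lambda$. It *represents* a pointed $Q$-model if the two are bisimilar when we ignore $e$ and read $\ell_q$ as $q$ and $\ell_{i,q}$ as $A_iq$.

A *register automaton* is an automaton on the following Kripke structure. A state assigns to each of finitely many registers a structure, up to bisimilarity. Its label lists the labels at the points of these structures. There are three kinds of relations:

- $\mathrm{move}_{x,i}$ moves the point of register $x$ to an $i$-successor;
- $\mathrm{guess}_x$ puts any structure into register $x$;
- $\mathrm{copy}_f$ gives each register $x$ the previous content of register $f(x)$.

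**Lemma 13** *Let $\mathcal X$ be an LFP-definable set of pointed $Q$-models that is closed under bisimilarity. There is a register automaton which, whenever register $1$ represents $(M,s)$, accepts iff $(M,s)\in\mathcal X$.*

PROOF. By Fact 2 we may write $\mu$-calculus formulas for the three kinds of relations.

In a structure, put $t\to t'$ if $t\,R_a\,u\,R_b\,t'$ for some $u$, with $e$ true at $u$ and false at $t'$. If $\to$ is well-founded from $t$, then $t$ *codes* the set of all sets coded by its $\to$-successors. Bisimilar points code the same set, and every coded set lies in $H(\kappa)$.

Every $m\in H(\kappa)$ has a code. For each $y$ in the transitive closure of $\{m\}$, take an $a$-class containing a $\neg e$-state. For each $z\in y$, add an $e$-state to the class of $y$ and a $\neg e$-state to the class of $z$, and make these two a $b$-class. All remaining classes are singletons. The states in the class of $y$ then code $y$.

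The diamond $\Diamond_x$ and box $\Box_x$ for a $\to$-step in register $x$ are definable. The formula $\mu X.\Box_xX$ says that $x$ holds a code. On codes, the formula

$$\nu X.(\Box_x\Diamond_yX\wedge\Box_y\Diamond_xX)$$

says that $x$ and $y$ code the same set. Prefixing $\Diamond_y$ expresses membership. We evaluate both on copies in two scratch registers.

Now take an LFP formula in negation normal form, with individual parameters of fixpoints absorbed into their arguments [7]. Give each individual variable a register. Translate quantifiers by guesses restricted to codes, and fixpoints by fixpoints of the same kind. Pass arguments by copying. By induction on formulas, and on approximation stages for fixpoints, the translation holds of codes iff the formula holds of the coded sets.

Finally, guess a pointed model $m\in\mathcal X$, and let $y$ be its point. Check that register $1$ represents it, by the greatest fixpoint of the following conditions. The $\Lambda_Q$-labels at the point of register $1$ describe $y$. Each $\mathrm{move}_{1,i}$ can be answered by moving $y$ to an $i$-successor in $m$, and conversely. All statements about $m$ and $y$ used here are first-order. ∎

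### 5.2 Boards

We next store all registers in one model. The *board atoms* are $d_x$, $h_x$ and $\ell^x$, for each register $x$ and each $\ell\in\Lambda$. There is one further atom $o$. A state is *closed* if $o$ holds there, and *open* otherwise.

**Definition 14 (Board)** A *board* is a connected Kripke model with equivalence relations and a valuation on $o$ and the board atoms. It must have an open state, and each closed state must be alone in its $b$-class.

A *head* of $x$ is a state satisfying $h_x\wedge d_x$. Its *value* is the submodel on the $d_x$-states, pointed at that head and labelled by the atoms $\ell^x$. A board *stores* an assignment $\alpha$ if every register $x$ has a head, and all its heads have value $\alpha(x)$.

We identify boards related by a bisimulation that is total on both. This preserves the set of values at the heads of each register.

A *double board* has an old and a new copy of the board atoms. A *rule* is a condition on double boards. To move from a board by a rule, a player picks a double board that satisfies the rule and whose old part is the given board. Its new part is the result. We use four rules. In each, new atoms that are not mentioned agree everywhere with the old ones.

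- $\mathrm{move}_{x,i}$: the atom $h_x$ may change. There is a new head of $x$, and every new head of $x$ is $i$-related to an old one.
- $\mathrm{guess}_x$: the atoms of $x$ may change, and there is a new head of $x$.
- $\mathrm{copy}_f$: the new atoms of each $x$ agree with the old atoms of $f(x)$. For $f$ the identity we call this rule *keep*.
- *select*: the atoms $h_x$ may change. Every register has a new head, and each of its new heads is an old one.

A step of a register automaton is simulated by a *round*. If Eve owns the step, she moves by the corresponding rule, and Adam then selects. If Adam owns it, Eve keeps, Adam moves by the rule, Eve selects, and Adam keeps. So the players always alternate.

**Lemma 15** *Let a board store $\alpha$, and consider the round for a given step. For any successor $\alpha'$ of $\alpha$ under that step, the owner can ensure that the final board stores $\alpha'$. The other player can ensure that it stores some successor of $\alpha$.*

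PROOF. Keeping and selecting are always possible from a board that stores an assignment, and they preserve that assignment. Copying is also always possible and has the intended effect.

For $\mathrm{move}_{x,i}$, any head of $x$ has value $\alpha(x)$. So it has an $i$-successor among the $d_x$-states with the desired value. The owner makes this the only head of $x$.

For $\mathrm{guess}_x$, let $E$ be the desired structure, which we may take to be connected, and let $t$ be an open state. Form the product of the board with $E$, with componentwise relations, and split the $b$-classes of closed states into singletons. Take the connected component containing $\{t\}\times E$. It projects onto the board by a bounded morphism, along which we pull back the old atoms. Make the new $d_x$ true exactly on $\{t\}\times E$, which is a copy of the frame of $E$. Put the labels of $E$ there, and a single head at its point.

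Finally, whatever the owner does under these two rules, every head of $x$ has a value that the step permits, and the other registers are unchanged. The other player selects a single head of $x$. ∎

### 5.3 Moving by speculation

For $\beta\in\{0,1\}$, let $B_\beta$ consist of a copy of the board atoms and one more atom $g_\beta$. Put $B_\beta^+=B_\beta\cup\{o\}$ and $B=B_0^+\cup B_1^+$. We assume $B\subseteq P$.

**Definition 16 (Ready, tight)** The *region* of $(M,s)$ consists of the states reachable from $s$ by steps of agents other than $b$, and by $b$-steps from open states. A *$\beta$-port* is a state $t$ of the region where $g_\beta$ holds and $\mathcal A_b(t)\cap B=B_\beta^+$. The pointed model is *ready* if:

- throughout the region, all agents other than $b$ are aware of $B$;
- at each open state of the region, $b$ is aware of $B$ and all $b$-successors are open;
- the region contains an open state, a $0$-port and a $1$-port.

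It is *$\beta$-tight* if $(M,u)\approx_{B_\beta^+}(M,t)$ whenever $t$ is a $\beta$-port and $u\in R_b(t)$ satisfies $g_\beta$.

In a ready model the ports are closed. The region, with each closed state made a singleton $b$-class, is a double board. We call its two parts the *$0$-board* and the *$1$-board*.

The steps that define the region lose no atom of $B$. This has two consequences. First, ready models that are $\approx_{B_\beta^+}$-related have the same $\beta$-board. Second, the property of being ready and satisfying a given rule is explicit. An automaton of signature $B$ can search the region, checking awareness before each step.

Eve will always use $B_0$ as the old copy and $B_1$ as the new one. Adam does the reverse. A move by a rule $\theta$, with old copy $B_\beta$, is played in $\mathbb U_{\mathsf{S5}}$ as follows.

1. The mover takes speculative steps of the kinds that define the region, and must stop at a $\beta$-port. A mover who walks forever loses.
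2. The mover takes one speculative $b$-step.
3. The opponent may demand a *check* that the result satisfies $g_\beta$, is ready, and satisfies $\theta$. In that case the mover wins the whole game iff this explicit property holds.

**Lemma 17** *Let $(M,s)$ be ready, with $\beta$-board $\mathfrak B$.*

1. *If a move by $\theta$ leads from $\mathfrak B$ to $\mathfrak B'$, then the mover can reach a pointed model that passes the check, is $(1-\beta)$-tight, and has $(1-\beta)$-board $\mathfrak B'$.*
2. *If $(M,s)$ is $\beta$-tight, then every result that passes the check has a $(1-\beta)$-board obtained from $\mathfrak B$ by a move by $\theta$.*

PROOF. (1) The mover walks along actual steps to a $\beta$-port $t$. Let $G$ be a double board witnessing the move. Consider the pairs $(u,y)$, where $u$ is in the region and is bisimilar, as a state of $\mathfrak B$, to the state $y$ of the old part of $G$. Give them the componentwise board relations. Let $Z$ be the connected component of a pair $(t,y_0)$. Both projections of $Z$ are surjective bounded morphisms.

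Form $M'$ from the disjoint union of $M$ and $Z$ by adding each closed pair $(u,y)$ to the $b$-class of $u$ in $M$. Let $f:M'\to M$ be the identity on $M$ and the first projection on $Z$. Then $f$ is a bounded morphism. Indeed, the board relations agree with those of $M$ except for $b$ at closed states, and there the class in $M'$ contains the whole class in $M$.

Pull back along $f$ all awareness sets, and the valuation outside $B_{1-\beta}$. On $Z$, take the board atoms of $B_{1-\beta}$ from the new part of $G$. Elsewhere make them false. Make $g_{1-\beta}$ true at exactly one state of $M'$, a pair in $Z$ lying over a $(1-\beta)$-port.

Now $M'\in\mathsf{S5}$. Since $b$ is unaware of all atoms in $B_{1-\beta}$ at $t$, we have $(M',(t,y_0))\approx_{\mathcal A_b(t)}(M,t)$. Since $t\in R_b(t)$, this is a speculative $b$-successor of $(M,t)$. Its region is $Z$, and its double board is bisimilar to $G$. It satisfies $g_\beta$, it is ready, and it satisfies $\theta$. It is $(1-\beta)$-tight because only one state satisfies $g_{1-\beta}$.

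(2) By Lemma 5 and induction, each position of the walk is $\approx_B$-related to a state of the original region. For the last position, that state is a $\beta$-port $t$. The result of the $b$-step is therefore $\approx_{B_\beta^+}$-related to $(M,u)$ for some $u\in R_b(t)$. If the result passes the check, then $u$ satisfies $g_\beta$. By tightness the result is $\approx_{B_\beta^+}$-related to $(M,t)$, so its $\beta$-board is $\mathfrak B$. Its double board witnesses the required move. ∎

As the players alternate, either of them can enforce the board game. A player who always uses (1) hands over a tight model, and by (2) the opponent must reply with a legal board move.

### 5.4 Expressivity

**Theorem 18 (Expressivity on $\mathsf{S5}$)** *Let $|N|\geq2$ and $a\in N$. Let $\mathcal X$ be a set of pointed $\mathsf{S5}$ models over $Q$ that is closed under $\approx^a$. The following are equivalent.*

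1. *$\mathcal X$ is LFP-definable.*
2. *There are a finite $P\supseteq Q$ and a closed speculative formula $\varphi$ over $P$ with the following property. For every pointed $\mathsf{S5}$ model $(M,s)$ over $P$ with $\mathcal A_a(s)\subseteq Q$, the formula $\varphi$ holds at $(M,s)$ iff the $Q$-reduct of $(M,s)$ belongs to $\mathcal X$.*

PROOF. (2)⇒(1). An awareness bisimulation between members of $H(\kappa)$ is itself in $H(\kappa)$. So $\mathbb U_{\mathsf{S5}}$ is first-order definable there, and the extension of $\varphi$ is LFP-definable. Evaluate it on $Q$-models, with the extra atoms false and outside all awareness sets.

(1)⇒(2). Closure under $\approx^a$ implies closure under bisimilarity, so Lemma 13 gives a register automaton for $\mathcal X$. Let $C=\Lambda_Q\cup\{r\}$, with $r$ a new atom, and let $P$ be the disjoint union of $Q$, $C$ and $B$. We describe an automaton on $\mathbb U_{\mathsf{S5}}$. It first loads the input into register $1$. The atom $r$ will prevent Eve from hiding part of the input behind closed states.

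**The opening.** The automaton remembers $T=\mathcal A_a(s)\cap Q$. Adam takes a speculative $a$-step. Eve may demand a check that the result $(M_1,s_1)$ satisfies the following.

- (A1) Throughout the connected component of $s_1$, all agents are aware of $C$, and each $\ell_{i,q}$ is constant on $i$-classes. So the atoms of $\Lambda_Q$ describe a $Q$-model $\widehat M_1$ on that component.
- (A2) Take any path from $s_1$, and any $q\in Q$ such that the agent of each step is aware of $q$ at that step. At the end of the path, $\ell_q\leftrightarrow q$ and all $\ell_{i,q}\leftrightarrow A_iq$ hold.
- (A3) $\mathcal A_a(s_1)=T\cup C$, and no state in the $b$-class of $s_1$ satisfies $r$.

Next Eve takes a speculative $a$-step. Adam may demand a check that the result $(M_2,s_2)$ satisfies the following.

- (E1) It is ready, and all $r$-states of the region are open.
- (E2) On the $1$-board, $d_1$ holds exactly at the open states, and the atom $\ell^1$ of register $1$ agrees with $\ell$, for each $\ell\in\Lambda_Q$.
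- (E3) On the $1$-board, $s_2$ is a head of every register.

Explicit automata carry out both checks. For (A2), the signature consists of $C$ and the atoms of $Q$ that have survived the path. For Eve's step, note that awareness of $C$ throughout the component is inherited from $M_1$.

Adam now moves by *select*. After that, the register automaton is simulated by rounds, played as in Section 5.3. Its current label is read from the heads of the $0$-board. Eve announces which atoms $\ell^x$ hold at some head of $x$, and Adam may demand a check.

The states of the register automaton have their priorities raised by $2$. The states in which Eve walks have priority $1$, and the other auxiliary states have priority $0$. Checks are never left, and they keep their own priorities. Fact 2 turns this automaton into a formula $\varphi$.

We show that either player can ensure that, after Adam's *select*, the board stores an assignment whose first register represents a model $\approx^a$-related to the $Q$-reduct of the input. We may assume that the opponent passes every check and never walks forever, since otherwise the opponent loses.

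**Eve's opening.** By (A2), the identity induces an awareness bisimulation, for the signature $Q$, between $(\widehat M_1,s_1)$ and the $Q$-reduct of $(M_1,s_1)$. By (A3) and the definition of a speculative step, that reduct is $\approx^a$-related to the $Q$-reduct of $(M,s)$.

Eve adds to $M_1$ two copies of the $b$-class of $s_1$, numbered $0$ and $1$. Each is a new $b$-class. For every other agent, a new state joins the class of its original. Truth and awareness outside $B$ are copied. Since $a$ is unaware of all atoms in $B$ at $s_1$, Eve may interpret $B$ freely.

She closes exactly the new states. She makes everyone aware of $B$, except that on copy $\beta$ agent $b$ is aware of only $B_\beta^+$ within $B$. She makes $g_\beta$ true only at copy $\beta$ of $s_1$. She sets the remaining atoms as (E2) and (E3) require, with $s_2=s_1$ as the only head of each register. The result is ready and $1$-tight, and register $1$ represents $(\widehat M_1,s_1)$. By Lemma 17(2), Adam's *select* preserves the stored assignment.

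**Adam's opening.** Adam takes the states $(t,n)$, for $t$ in $M$ and $n\in\{0,1\}$. Two of them are $i$-related if their first coordinates are and, when $i=b$, their second coordinates are equal. Truth and awareness of $Q$ are copied from $M$ and are recorded correctly by $\Lambda_Q$. Everyone is aware of $C$, and nobody of any atom in $B$. The atom $r$ holds iff $n=1$. With $s_1=(s,0)$, this is a speculative $a$-successor satisfying (A1)–(A3).

In this model, for $i\ne b$, every state has an $r$-state in its $i$-class that is bisimilar to it for the atoms $\Lambda_Q$. Everyone is aware of $C$, so Eve's reply $(M_2,s_2)$ is bisimilar, for the atoms $C$, to an $a$-successor of $s_1$. Its component therefore has the same property.

By (E1), every $i$-successor of an open state of the region is thus $\Lambda_Q$-bisimilar to an open $i$-successor. For $i=b$ this holds by readiness. Hence restricting to the open states does not change the $\Lambda_Q$-bisimulation type of $s_2$. By (E2), the value of register $1$ at $s_2$ represents the $Q$-reduct of $(M,t)$ for some $t\in R_a(s)$. Using Lemma 17(1), Adam selects $s_2$ as the only head of every register.

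**The rest of the game.** Since $\mathcal X$ is closed under $\approx^a$, Lemma 13 shows that Eve wins the register game from the stored assignment if the $Q$-reduct of the input is in $\mathcal X$, and Adam wins it otherwise. The winner uses the opening just described, enforces the board game by Lemma 17, and follows a winning register strategy by Lemma 15. An infinite sequence of completed rounds has the same winner as the register play that it simulates. So the same player wins the game for $\varphi$. ∎

The assumption of unawareness cannot be dropped. On models where everyone is always aware of $P$, the speculative and the actual readings of every automaton agree.

**Corollary 19** *Let $|N|\geq2$. There is a finite set $P$ of atoms for which the following hold on $\mathsf{S5}$, for every infinite regular $\kappa$.*

1. *The first-order theory of $(H(\kappa),\in)$ many-one reduces to validity, and to truth in a fixed model with one state. In particular, validity is not arithmetical, and the logic has no recursive axiomatization.*
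2. *If $\kappa\geq\aleph_2$, a specific formula is valid iff the continuum hypothesis holds.*
3. *Some formula has an undecidable set of finite models. It is equivalent neither to an explicit automaton nor to a formula of the implicit $\mu$-calculus.*

PROOF. (1) Take $Q=\emptyset$. A sentence $\chi$ defines the set of all pointed models if it is true, and the empty set otherwise. The construction of Theorem 18 is effective and gives a formula $\varphi_\chi$. Then $\chi$ is true iff $\bigl(\bigwedge_{p\in P}\neg A_ap\bigr)\to\varphi_\chi$ is valid. Equivalently, $\varphi_\chi$ holds in a one-state model with empty awareness sets.

The number of atoms depends only on the number of registers, and the proof of Theorem 18 is unaffected by additional unused registers. In extensional set theory with pairing, every sentence is effectively equivalent to one with three variables [15]. So one $P$ serves for all $\chi$. Finally, true arithmetic reduces to the theory of every $H(\kappa)$.

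(2) For $\kappa\geq\aleph_2$, the continuum hypothesis holds iff $H(\kappa)$ satisfies "some function with domain $\omega_1$ has every subset of $\omega$ in its range".

(3) Take $Q=\{p\}$. Consider the property that, in the view of the model, the distance from the cell of $a$ to the nearest point where $p$ is true is the index of a halting Turing machine. This property is first-order definable and closed under $\approx^a$. It is undecidable on finite chains of alternating $a$- and $b$-links where everyone is aware of $p$. Apply Theorem 18. Automata in the actual reading have decidable sets of finite models.

The argument for (1) works equally with $Q=\{p\}$, so with enough registers one set $P$ serves for all three claims. ∎

For $\kappa=\aleph_1$, item (1) reduces second-order arithmetic to validity. Two agents are necessary. With one agent, an $\mathsf{S5}$ view is determined by a valuation, an awareness set and a set of valuations. The logic is then evaluated on a finite computable structure.

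## 6. RELATED WORKS

The closest result is the equal expressivity of speculative and explicit knowledge without fixpoints [5, Proposition 23], developed further in [6]. The argument in [5] uses uniform interpolation [17] to eliminate speculation from the inside out. Theorem 11 extends the equivalence to arbitrary recursion on $\mathsf K$ and $\mathsf{KD45}$. Corollary 19 shows that there is no such extension on multi-agent $\mathsf{S5}$.

D'Agostino and Hollenberg [3] prove that the $\mu$-calculus is closed under bisimulation quantifiers, and French [9] studies such quantifiers on many model classes. Guessing labels during the run of a disjunctive automaton [12], as we do in Theorem 9, is the method of [3]. There, however, a fixpoint is computed in one model, and each quantifier can be eliminated before the operators around it. Our variables range over sets of models, so a quantifier can occur in its own scope. The induction on signatures is what breaks this circle. Announcing a set of outcomes for the opponent to test is a device familiar from pushdown games [18].

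Views and their restrictions follow the lattice of state spaces of Heifetz, Meier and Schipper [11], which also motivated awareness bisimulation. Belardinelli and Schipper [1] discuss the relation between that lattice and the models of [8].

Iterating a change of model is known to cause high undecidability for public announcements [13] and for substitutions [16]. Speculation differs in that the outcome depends on reflexivity, and in that we obtain the exact expressive power on both sides. Register automata without guessing are a form of Otto's higher-dimensional $\mu$-calculus [14]. Coding sets by well-founded graphs is standard.

## 7. CONCLUSIONS AND FURTHER WORK

With fixpoints, the choice between explicit and speculative knowledge depends on the class over which agents speculate. For arbitrary models and for belief, speculation adds no expressive power, however it is iterated. For multi-agent knowledge, a supply of unaware atoms lets it define every LFP-definable property of what an agent knows.

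Our $\mathsf{S5}$ construction alternates $K^S$ and $L^S$ inside a fixpoint. It does not settle whether the fragment with only the relativized common knowledge of Example 1 is decidable. We have not tried to minimize the number of extra atoms. The elimination procedure gives no elementary bound, and we have not provided an axiomatization for the two decidable logics.
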